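# Which Matchings May Block? Sharp Limits for Relaxed Popularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bipartite graph with strict preferences, a matching is popular if no matching defeats it in an election among the vertices. Finding a min-cost popular matching is NP-hard. Kavitha showed that the problem becomes easy if a matching has to withstand only the *supporting* matchings, which are those that lose to no popular mixed matching. We study how far this set of opponents can be enlarged.

We prove two lower bounds. Each gives NP-hardness and, on a family of instances with $m$ edges, extension complexity $2^{\Omega(m/\log m)}$. The first applies as soon as opponents may lose to popular mixed matchings by a single vote. The second applies, for any fixed $\varepsilon>0$, to every set of opponents containing all matchings with at most one blocking edge and unpopularity factor at most $1+\varepsilon$. Such matchings lose no election by more than two votes.

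The number two is tight. If the opponents are the matchings that lose by at most one vote to every stable and every dominant matching, then a min-cost undefeated matching can be found in polynomial time, and the associated polytope has a compact extended formulation.

## 1 Introduction

Throughout, $G=(A\cup B,E)$ is a *marriage instance*: a bipartite graph with $n$ vertices and $m$ edges, in which each vertex orders its neighbors strictly and prefers any of them to being unmatched. An edge *blocks* a matching if both its ends prefer each other to their assignments. A matching without blocking edges is *stable*.

Write $\phi(M,N)$ for the number of vertices that prefer matching $M$ to matching $N$, and set $\Delta(M,N)=\phi(M,N)-\phi(N,M)$. We say that $M$ *defeats* $N$ if $\Delta(M,N)>0$. A matching that is never defeated is *popular*. Stable matchings are popular [7], but a popular matching can be much cheaper than every stable one. Unfortunately, the least cost $\mathsf{opt}$ of a popular matching is NP-hard to compute [6].

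Kavitha [10] proposed to regain tractability by disregarding elections against sufficiently unpopular opponents.

**Definition 1.** *For a family $\mathcal S$ of matchings, $\mathcal U(\mathcal S)$ is the set of matchings that no member of $\mathcal S$ defeats.*

Every popular matching lies in $\mathcal U(\mathcal S)$, and enlarging $\mathcal S$ tightens the relaxation. Three requirements are placed on $\mathcal S$ in [10]:

- (a) the matchings outside $\mathcal S$ fail some test of mild popularity;
- (b) optimization over $\mathcal U(\mathcal S)$ is efficient;
- (c) each matching outside $\mathcal S$ is defeated by one in $\mathcal S$.

The solution in [10] uses *mixed* matchings, i.e., probability distributions over matchings. The function $\Delta$ and the notion of popularity extend to them by taking expectations [11]. A matching is *supporting* if some popular mixed matching gives it positive probability. The supporting matchings satisfy (a)–(c), and the matchings undefeated by them are called *fairly popular*.

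This test is severe: it can discard an opponent that never loses by more than one vote. We ask which more generous tests remain tractable.

### 1.1 Our main results

Define the *deficit* of a matching $N$ by
$$\mathsf{def}(N)=\max\{\Delta(\Pi,N):\Pi\text{ is a popular mixed matching}\},$$
and let $\mathcal S_\kappa=\{N:\mathsf{def}(N)\le\kappa\}$. By [10, Theorem 2], $\mathcal S_0$ is the set of supporting matchings. Deficits are integers (Remark 1), so $\mathcal S_\kappa=\mathcal S_0$ for $0\le\kappa<1$. Our first theorem shows that the main result of [10] fails at every further point of this scale.

We identify matchings with their incidence vectors. The *extension complexity* of a polytope is the least number of facets of a polytope that projects onto it.

**Theorem 1.** *Fix $\kappa\ge1$. Computing a min-cost matching in $\mathcal U(\mathcal S_\kappa)$ is NP-hard. On an infinite family of marriage instances, $\mathrm{conv}\,\mathcal U(\mathcal S_\kappa)$ has extension complexity $2^{\Omega(m/\log m)}$.*

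One might try another scale. The usual measures [12] are the *unpopularity factor* $u(N)=\max_{M\ne N}\phi(M,N)/\phi(N,M)$ and the *unpopularity margin* $g(N)=\max_M\Delta(M,N)$. The test $u(N)<\infty$ is dismissed in [10] because it gives back popularity itself. We rule out every threshold above 1.

Let $\mathcal N_\varepsilon$ consist of the matchings $N$ that have at most one blocking edge and satisfy $u(N)\le1+\varepsilon$. All of them have $g(N)\le2$.

**Theorem 2.** *Fix $\varepsilon>0$. Computing a matching in $\mathcal U(\mathcal N_\varepsilon)$ of cost at most $\mathsf{opt}$ is NP-hard. On an infinite family of marriage instances, every polytope that contains the popular matchings and is contained in $\mathrm{conv}\,\mathcal U(\mathcal N_\varepsilon)$ has extension complexity $2^{\Omega(m/\log m)}$.*

So, unless P = NP, requirement (b) fails for *every* test that accepts $\mathcal N_\varepsilon$, whatever else it accepts.

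### 1.2 Our other results

Theorem 2 leaves room for opponents of margin 1, and all of them can indeed be admitted. A popular matching is *dominant* if it defeats every larger matching [3].

**Definition 2.** *A matching $N$ is* competitive *if $\Delta(P,N)\le1$ for every $P$ that is stable or dominant. A matching is* firmly popular *if no competitive matching defeats it.*

**Theorem 3.** *In a marriage instance with edge costs, competitive matchings can be recognized, and a min-cost firmly popular matching can be computed, in polynomial time. The convex hull of the firmly popular matchings has an extended formulation of size $O(mn)$.*

The family $\mathcal C$ of competitive matchings satisfies (c), since stable and dominant matchings are competitive. It contains all matchings of margin at most 1. It also contains all matchings undefeated by popular matchings, a family that is set aside in [10] because its membership problem is coNP-hard. Since $\mathcal S_0\subseteq\mathcal S_1\subseteq\mathcal C$, the complexity of exact optimization is not monotone in the set of opponents: it is easy, then hard, then easy again.

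Firm popularity is strictly stronger than fair popularity. In the instance of [10, Section 1.2], $a_0$ and $a_1$ both rank $b_0\succ b_1$, vertex $a_2$ is adjacent only to $b_1$, and $b_0,b_1$ prefer smaller indices. The fairly popular matching $\{(a_0,b_1),(a_1,b_0)\}$ is defeated by $\{(a_0,b_0),(a_2,b_1)\}$. The latter is competitive, as it loses to the unique popular matching by one vote.

Theorems 2 and 3 give the exact boundary on three scales.

**Corollary 1.** *Assume P ≠ NP, and consider the task of finding a matching in $\mathcal U(\mathcal S)$ of cost at most $\mathsf{opt}$ in a marriage instance. Fix an integer $k\ge0$ and a real $c\ge1$.*

1. *For $\mathcal S=\{N:g(N)\le k\}$, the task is polynomial if and only if $k\le1$.*
2. *For $\mathcal S=\{N:u(N)\le c\}$, it is polynomial if and only if $c=1$.*
3. *For $\mathcal S=\{N:N\text{ has at most }k\text{ blocking edges}\}$, it is polynomial if and only if $k=0$.*

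### 1.3 Related results

When all matchings may block, NP-hardness is due to Faenza, Kavitha, Powers and Zhang [6]; see [4] for simpler related reductions. The bound $2^{\Omega(m/\log m)}$ for the popular matching polytope is due to Faenza and Kavitha [5]. Theorem 2 extends both statements to every relaxation in which $\mathcal N_\varepsilon$ may block. As in [5], our polyhedral bounds come from a theorem of Göös, Jain and Watson [8].

Faenza and Kavitha also showed how to find a matching with unpopularity factor at most 2 and cost at most $\mathsf{opt}$. The idea of studying polytopes sandwiched above the popular matching polytope is taken from their work. Their guarantee limits how heavily the output can lose, while the guarantees of [10] and Theorem 3 limit which matchings it can lose to.

### 1.4 Our techniques

Section 2 represents each opponent as a circulation in a digraph obtained by contracting the popular fractional edges. Both lower bounds (Section 3) realize a vertex cover polytope as the projection of a face.

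For Theorem 3 (Section 4), we rewrite dual solutions as prefix sums along preference lists, in the spirit of the interval representations of [13, 9]. Some prefix sums take a single value over all stable matchings and a single value over all dominant matchings. We call them *pinned*. We show that competitive opponents test only pinned sums, and that they force all pinned sums in a component to follow one integer label. The main step rounds between stable and dominant matchings; transformations of this kind appear in [3, 4]. The labels are subject only to order constraints, so Balas' disjunctive formulation [1], also used in [10], completes the proof.

## 2 Opponents as Circulations

We first recall the LP framework of [11, 10]. Give each vertex a loop, which it ranks last, and let $\tilde E$ be the set of edges and loops. A matching $N$ becomes a perfect matching $\tilde N$ when we add the loops at its unmatched vertices. A mixed matching is represented by a *fractional matching*: a vector $x\ge0$ on $\tilde E$ with total weight 1 at each vertex.

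For $u\in e$, let $\mathsf{vote}_u(e,x)$ be the $x$-weight that $u$ ranks below $e$ minus the $x$-weight that it ranks above $e$. Given $\alpha\in\mathbb R^{A\cup B}$, define the weight and the *slack* of $e\in\tilde E$ by
$$\mathsf{wt}_x(e)=\sum_{u\in e}\mathsf{vote}_u(e,x),\qquad s(e)=\sum_{u\in e}\alpha_u-\mathsf{wt}_x(e),$$
where a loop counts its vertex once. Both functions extend additively to multisets. We have $\mathsf{wt}_x(\tilde N)=\Delta(N,x)$, and so
$$s(\tilde N)=\Delta(x,N)+\sum_u\alpha_u,\qquad \sum_e x_e\,s(e)=\sum_u\alpha_u. \tag{1}$$
For a matching $M$, the weight $\mathsf{wt}_M$ is 2 on blocking edges and nonpositive elsewhere. Thus $g(M)\le 2$ if $M$ has at most one blocking edge.

A vertex is *stable* if it is matched in one, equivalently every, stable matching. Let $E_p$ be the set of edges used by popular fractional matchings. Let $\tilde E_p$ be $E_p$ together with the loops at unstable vertices. Every element of $\tilde E_p$ lies in $\tilde N$ for some supporting $N$.

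Call $(x,\alpha)$ *admissible* if $x$ is supported on $\tilde E_p$ and $s$ vanishes on $\tilde E_p$. We use the following known facts.

- **(F1)** [10, Theorem 2] $N$ is supporting if and only if $\tilde N\subseteq\tilde E_p$, if and only if no popular mixed matching defeats $N$.
- **(F2)** [11, 5] A fractional matching $x$ is popular if and only if it has a *certificate*: a vector $\alpha$ with $\sum_u\alpha_u=0$ and $s\ge0$ on $\tilde E$. By (F1) and (1), $(x,\alpha)$ is then admissible. A matching is stable exactly when $0$ is a certificate.
- **(F3)** [10, Remark 2 and the proofs of Claim 2 and Lemma 2] If $M$ is fairly popular, then $(M,\alpha)$ is admissible for some integral $\alpha$.
- **(F4)** [3; 5, Section 2.2] Dominant matchings exist and all match the same vertices. A matching is dominant if and only if it has a certificate with values $\pm1$ on these vertices.

**Components.** A component of $(A\cup B,E_p)$ is *free* if all its vertices are stable. It is *anchored* if it has at least two vertices and contains an unstable one. Every other component is a single unstable vertex, which we call *idle*. A free component has equally many vertices in $A$ and $B$.

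Elements of $\tilde E\setminus\tilde E_p$ are called *outer*, and $\mathsf{out}(N)$ is the set of outer elements of $\tilde N$. By (1), every admissible pair satisfies
$$\Delta(x,N)=s(\mathsf{out}(N)). \tag{2}$$

**The digraph $D$.** There is a node for each free component, and a *root* that stands for all remaining vertices. An outer edge $(a,b)$ with $a\in A$ is an arc from the node of $b$ to the node of $a$. An outer loop at $a\in A$ is an arc from the root to the node of $a$. An outer loop at $b\in B$ is an arc from the node of $b$ to the root.

A *cycle* of $D$ means a simple directed cycle, possibly of length one. A multiset of arcs is *balanced* if in-degree equals out-degree at every node. A balanced multiset is a sum of cycles.

**Lemma 1.** *The set $\mathsf{out}(N)$ is balanced for every matching $N$. Conversely, every cycle $\Gamma$ of $D$ equals $\mathsf{out}(N_\Gamma)$ for some matching $N_\Gamma$.*

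*Proof.* In a free component, $N\cap E_p$ covers equally many vertices on the two sides, and hence so does $\mathsf{out}(N)$. This gives balance at the free nodes, and therefore at the root.

The elements of a cycle $\Gamma$ are vertex-disjoint and cover at most one vertex on each side of any component. In a free component they cover one vertex on each side, or none. We must match the uncovered stable vertices of each component $C$ along $E_p$, avoiding the covered vertices. Any unstable vertices left over take their loops. By the Mendelsohn–Dulmage theorem, it suffices to check Hall's condition for each side separately.

Let $Y\neq\emptyset$ be a set of uncovered stable vertices on one side of $C$, and let $Y'$ be its $E_p$-neighborhood. The average of all supporting matchings has support exactly $\tilde E_p$, and it places weight $|Y|$ between $Y$ and $Y'$. Thus $|Y'|\ge|Y|$.

If equality holds, then no vertex of $Y'$ is unstable or has an $E_p$-neighbor outside $Y$. So $C=Y\cup Y'$ is free and $Y$ is a whole side of it, which means that $\Gamma$ avoids $C$. Otherwise $|Y'|\ge|Y|+1$, and at most one vertex of $Y'$ is covered. Hall's condition holds in both cases. ∎

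## 3 Two Hardness Results

We prove Theorem 2 and then Theorem 1. Both reductions start from a simple graph $Q$ whose edges are oriented arbitrarily. Let $\mathsf{VC}(Q)$ be the convex hull of its vertex covers.

By [8, Theorem 1 and the remark following it], there is a family of bounded-degree $\nu$-vertex graphs whose independent set polytopes have extension complexity $2^{\Omega(\nu/\log\nu)}$. Complementation gives the same bound for $\mathsf{VC}(Q)$. Taking faces and projections never increases extension complexity.

### 3.1 Proof of Theorem 2

Fix an integer $L\ge2$ with $2/(L-1)\le\varepsilon$. The gadgets contain long paths, so that many vertices vote whenever one of our opponents is defeated.

**Vertex gadgets.** For each vertex $i$ of $Q$, take a path on $4L$ vertices with ends $u_i\in A$ and $w_i\in B$. Its two central vertices prefer each other. Every other internal vertex prefers its neighbor nearer the center. In state $t_i=0$, the internal vertices are matched among themselves. In state $t_i=1$, the path is perfectly matched.

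**Edge gadgets.** For each edge $(i,j)$ of $Q$, take a *spine* $(a,b)$ with $a\in A$, and two paths
$$a,p_1,\dots,p_{2L},b\qquad\text{and}\qquad b,p'_1,\dots,p'_{2L},a.$$
The ends of the spine have the preferences
$$a:\ b\succ p_1\succ p'_{2L},\qquad b:\ a\succ p'_1\succ p_{2L}.$$
Each internal vertex of these paths prefers its predecessor, except that $p_{2L}$ and $p'_{2L}$ prefer their successors. Add two *links* $(u_i,p_1)$ and $(p'_1,w_j)$. Every vertex ranks its links below its gadget edges, in any order.

The gadget has three perfect matchings, determined by the partner of $a$. We call them states 0, 1 and 2 when this partner is $b$, $p_1$ and $p'_{2L}$, respectively. States 1 and 2 are mirror images under $a\leftrightarrow b$, $p\leftrightarrow p'$.

A matching is *regular* if it has no links and each gadget is in one of its states. A regular matching is *consistent* if, for every edge $(i,j)$, state 1 implies $t_i=1$ and state 2 implies $t_j=1$.

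For a regular matching, define $\alpha$ as follows.

- On gadgets in state 0, let $\alpha=0$.
- If $t_i=1$, give both central vertices the value 1 and alternate signs outward. The ends get $-1$.
- On an edge gadget in state 1, let $\alpha_a=\alpha_b=1$, $\alpha_{p_k}=(-1)^k$ for $k<2L$, $\alpha_{p_{2L}}=-1$, and $\alpha_{p'_k}=(-1)^{k+1}$. In state 2, use the mirror image.

In state 0, all gadget edges have weight 0. For $t_i=1$, the central edge has weight 2 and the others have weight 0. For an edge gadget in state 1, the edges $(a,b)$ and $(p'_1,b)$ have weight 2, the edge $(p_{2L-1},p_{2L})$ has weight $-2$, and the others have weight 0.

So all gadget edges have slack 0, as do the loops at $u_i$ and $w_i$. In particular $\sum_u\alpha_u=0$, by (1). The loop at any other vertex $v$ has slack $1+\alpha_v\ge0$. The links have slacks
$$s(u_i,p_1)=t_i+\alpha_{p_1},\qquad s(p'_1,w_j)=t_j+\alpha_{p'_1}. \tag{3}$$

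By (F2), every consistent matching is popular. The matching $S$ with all gadgets in state 0 is stable, so the unstable vertices are the $u_i$ and $w_i$.

**Lemma 2.** *Every regular matching $M$ that is not consistent is defeated by a member of $\mathcal N_\varepsilon$.*

*Proof.* By symmetry, assume that the gadget of $(i,j)$ is in state 1 and $t_i=0$. Obtain $N$ from $S$ by replacing the edges $(p_1,p_2),\dots,(p_{2L-1},p_{2L})$ of this gadget with
$$(u_i,p_1),\ (p_2,p_3),\ \dots,\ (p_{2L-2},p_{2L-1}).$$
This leaves $p_{2L}$ unmatched. By (1) and (3),
$$\Delta(M,N)=s(u_i,p_1)+s(p_{2L},p_{2L})=-1.$$

The edge $(p_1,p_2)$ blocks $N$. Every other edge outside $N$ that meets $u_i,p_1,\dots,p_{2L}$ either has an end matched to its top choice, or is a link with an end matched inside its own gadget. Since $S$ is stable, $N$ has exactly one blocking edge.

Suppose that $N'$ defeats $N$. Then $0<\mathsf{wt}_N(\tilde N')\le2$. So $N'$ contains $(p_1,p_2)$ and leaves at most one $N$-matched vertex unmatched. Hence the component of $N\oplus N'$ through $(p_1,p_2)$ is a cycle, or is a path with an $N$-unmatched end.

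Follow this component away from $(p_1,p_2)$. From $p_2$, it can only run along $p_3,\dots,p_{2L}$ and cannot pass $p_{2L}$, so it is a path. From $p_1$, it goes to $u_i$. It can then continue only along the vertex gadget of $i$, or through another link and along the path $p$ of that link's gadget. In each case it contains at least $2L$ vertices by the time it reaches an $N$-unmatched vertex.

Thus $\phi(N',N)+\phi(N,N')\ge2L$, while the difference of these numbers is at most 2. It follows that $\phi(N,N')\ge L-1$, and so $u(N)\le1+2/(L-1)\le1+\varepsilon$. ∎

Let $M\in\mathcal U(\mathcal N_\varepsilon)$ contain no link and no spine. The matching $S$ belongs to $\mathcal N_\varepsilon$, and by (1) it defeats every matching that misses a stable vertex. So $M$ is regular. By Lemma 2 it is consistent, and therefore popular.

Consequently, setting all links and spines to zero defines the same face of the popular matching polytope, of $\mathrm{conv}\,\mathcal U(\mathcal N_\varepsilon)$, and of every polytope between them. The vertices of this face are the consistent matchings with no edge gadget in state 0. Their vectors $t$ are exactly the vertex covers of $Q$. Since $t_i$ is the variable of the gadget edge at $u_i$, the face projects onto $\mathsf{VC}(Q)$. For fixed $\varepsilon$, the number $m$ is linear in the size of $Q$, which gives the extension complexity bound.

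Finally, give cost 1 to the gadget edge at each $u_i$, cost $|V(Q)|+1$ to links and spines, and cost 0 to the other edges. Then $\mathsf{opt}$ is the vertex cover number of $Q$. Any matching in $\mathcal U(\mathcal N_\varepsilon)$ of cost at most $\mathsf{opt}$ lies on our face and reveals a minimum vertex cover. This proves Theorem 2. ∎

### 3.2 Proof of Theorem 1

For $\kappa\ge2$ we have $\mathcal N_\varepsilon\subseteq\mathcal S_\kappa$, so Theorem 2 applies. Assume from now on that $1\le\kappa<2$. In this range we must control both which opponents pass the test and which fail it.

**The instance.** The gadget of a vertex $i$ is the vertex gadget above with $L=1$, namely a path $u_i,v_i,v'_i,w_i$ with $v_i,w_i\in B$.

The gadget of an edge $(i,j)$ is a *ladder* on $a_0,\dots,a_4\in A$ and $b_0,\dots,b_4\in B$. It has *rungs* $(a_k,b_k)$ for $0\le k\le4$, and edges $(a_{k-1},b_k)$ and $(a_k,b_{k-1})$ for $1\le k\le4$. Each ladder comes with two new vertices $z,z'\in A$ of degree one. It has six *links* to vertices outside it, which appear in its preference lists:
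$$
\begin{array}{ll}
a_0:\ b_1\succ b_0\succ v_i &\qquad b_0:\ a_1\succ a_0\\
a_1:\ b_1\succ b_0\succ b_2\succ w_i &\qquad b_1:\ a_1\succ a_2\succ a_0\succ z\\
a_2:\ b_3\succ b_1\succ b_2\succ v_j &\qquad b_2:\ a_1\succ a_3\succ a_2\\
a_3:\ b_3\succ b_2\succ b_4\succ w_j &\qquad b_3:\ a_3\succ a_4\succ a_2\succ z'\\
a_4:\ b_3\succ b_4 &\qquad b_4:\ a_3\succ a_4
\end{array}
$$
This time, $v_i$ and $w_i$ rank their links *above* their gadget edges, in any order.

Consider a fractional matching $x$ that uses no links and fully matches the ladders and all $v_i,v'_i$. It puts a common weight $t_i$ on $(u_i,v_i)$ and $(v'_i,w_i)$. In each ladder it puts a common weight $y_k$ on $(a_{k-1},b_k)$ and $(a_k,b_{k-1})$. Rung $k$ then carries $1-y_k-y_{k+1}$, where $y_0=y_5=0$.

Choose any real $\theta$ for each ladder, and let $\rho_k=2y_k+(-1)^k\theta$. Set
$$\alpha_{b_1}=-\alpha_{a_0}=\rho_1,\quad \alpha_{a_1}=-\alpha_{b_2}=\rho_2,\quad \alpha_{b_3}=-\alpha_{a_2}=\rho_3,\quad \alpha_{a_3}=-\alpha_{b_4}=\rho_4,$$
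$$\alpha_{a_4}=-\alpha_{b_0}=\theta,\qquad \alpha_{v_i}=\alpha_{v'_i}=-\alpha_{u_i}=-\alpha_{w_i}=t_i,\qquad \alpha_z=\alpha_{z'}=0.$$
The values of $\mathsf{wt}_x$ in a ladder are:

| | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|---|
| $(a_k,b_k)$ | $-2y_1$ | $2y_1+2y_2$ | $-2y_2-2y_3$ | $2y_3+2y_4$ | $-2y_4$ |
| $(a_{k-1},b_k)$ | | $0$ | $0$ | $0$ | $0$ |
| $(a_k,b_{k-1})$ | | $2y_2$ | $2y_1-2y_3$ | $2y_4-2y_2$ | $2y_3$ |

So every ladder edge has slack 0. The same holds for the edges of the vertex gadgets and for the loops at $u_i,w_i,z,z'$. Hence $\sum_u\alpha_u=0$. The loop at any other vertex $v$ has slack $1+\alpha_v$. Each link has $\mathsf{wt}_x=0$, so
$$s(z,b_1)=\rho_1,\qquad s(a_0,v_i)=t_i-\rho_1,\qquad s(a_1,w_i)=\rho_2-t_i. \tag{4}$$
The other three links satisfy the same formulas with $\rho_3,t_j,\rho_4$.

Take $\theta=0$. Any choice of parameters satisfying, in each ladder,
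$$0\le\rho_1\le t_i\le\rho_2\le1,\qquad 0\le\rho_3\le t_j\le\rho_4\le1 \tag{5}$$
defines a popular fractional matching together with a certificate.

Setting all parameters to zero gives a stable matching. Making all inequalities strict gives positive $x$-weight to every gadget edge and positive slack to every link. By (F2), $E_p$ consists exactly of the gadget edges. The ladders are the free components, and all pairs $(x,\alpha)$ above are admissible. Every supporting matching and every popular fractional matching has the form $(t,y)$.

**Lemma 3.** *The set $\mathcal U(\mathcal S_\kappa)$ consists of the supporting matchings in which every ladder satisfies $y_1+y_2=t_i$ and $y_3+y_4=t_j$.*

*Proof.* Let $M\in\mathcal U(\mathcal S_\kappa)$. Then $M$ is fairly popular, hence supporting. Consider the following two cycles of $D$:
$$\Gamma=\{(z,b_1),(a_1,w_i)\},\qquad \Gamma'=\{(a_0,v_i),(b_2,b_2)\}.$$
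By (2) and (4),
$$\Delta(x,N_\Gamma)=2(y_1+y_2)-t_i,\qquad \Delta(x,N_{\Gamma'})=1+t_i-2(y_1+y_2).$$
These numbers sum to 1, and both are nonnegative when $x$ is popular. So $N_\Gamma,N_{\Gamma'}\in\mathcal S_1$. Hence $M$ satisfies $t_i\le2(y_1+y_2)\le t_i+1$, which forces $y_1+y_2=t_i$. The cycles $\{(z',b_3),(a_3,w_j)\}$ and $\{(a_2,v_j),(b_4,b_4)\}$ give the other equation.

For the converse, classify the arcs of $D$ at a ladder.

- The *left* arcs are the links in (4) and the loops at $a_0,b_1,a_1,b_2$.
- The *right* arcs are the other links and the loops at $a_2,b_3,a_3,b_4$.
- The loops at $a_4$ and $b_0$ are neither. They have slack 1 when $\theta=0$.

Each left arc has slack 1 for some $(\rho_1,t_i,\rho_2)$ allowed by (5), and each right arc has slack 1 for some $(\rho_3,t_j,\rho_4)$. These two choices are independent, and they extend to the whole instance. Thus a matching containing two arcs at one ladder has deficit at least 2, unless both arcs are left or both are right.

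Now let $M$ satisfy the equations, let $N\in\mathcal S_\kappa$, and split $\mathsf{out}(N)$ into cycles. Each cycle is a loop at some $v_i$ or $v'_i$, or a pair of left arcs at one ladder, or a pair of right arcs at one ladder. A cycle of the first kind has slack $1+t_i>0$ at $M$.

The slack of a cycle $\Gamma$ is $\Delta(M,N_\Gamma)$, so it does not depend on $\theta$. For a left pair, choose $\theta=2y_1-t_i$. Then $\rho_1=\rho_2=t_i$, and all left arcs have nonnegative slack. For a right pair, choose $\theta=2y_3-t_j$. Therefore $\Delta(M,N)\ge0$. ∎

Consider the face of $\mathrm{conv}\,\mathcal U(\mathcal S_\kappa)$ on which all middle rungs $(a_2,b_2)$ vanish. There $y_2+y_3=1$, so $t_i+t_j\ge1$ by Lemma 3. Conversely, any vertex cover $t$ extends to a matching on this face: take $y=(0,1,0,t_j)$ if $t_i=1$, and $y=(0,0,1,0)$ otherwise.

So the face projects onto $\mathsf{VC}(Q)$, and $m$ is linear in the size of $Q$. For NP-hardness, give cost 1 to each $(u_i,v_i)$, cost $|V(Q)|+1$ to each middle rung, and cost 0 to all other edges. This proves Theorem 1. ∎

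*Remark 1.* Deficits are integers. In the doubled instance $H$ of [9] and [10, Section 2], all popular matchings are perfect and the popular fractional matching polytope is integral. A matching $N$ of $G$ lifts to a perfect matching $N'$ of $H$. The two maps in the proof of [10, Claim 1] preserve popularity, and they respectively double and halve the margin against this opponent. Hence $2\,\mathsf{def}(N)=\max_P\Delta(P,N')$, where $P$ ranges over the popular matchings of $H$. The margin between two perfect matchings is even, because an even number of vertices vote.

## 4 The Firmly Popular Matching Polytope

This section proves Theorem 3. We introduce coordinates in which stable and dominant matchings are the odd and even solutions of one linear system. We then characterize firm popularity by labels on components, and turn the characterization into a linear program.

### 4.1 Odd and even solutions

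An outer edge is a *stub* if it has an idle end, and a *bridge* otherwise. No edge has two idle ends, since unstable vertices are pairwise nonadjacent.

Let $(x,\alpha)$ be admissible. An idle vertex has $\alpha$-value 0 and uses only its loop. For a non-idle vertex $u$ with list $e_1\succ\dots\succ e_d$, where $e_d$ is its loop, define
$$\pi_{u,k}=\alpha_u-1+2(x_{e_1}+\dots+x_{e_k})\qquad(0\le k\le d).$$
Then
$$x_{e_k}=\tfrac12(\pi_{u,k}-\pi_{u,k-1}),\qquad \alpha_u-\mathsf{vote}_u(e_k,x)=\tfrac12(\pi_{u,k-1}+\pi_{u,k}).$$
So admissible pairs correspond bijectively to the vectors satisfying the following conditions. We call these vectors *points*.

- **(C1)** $\pi_{u,d}=\pi_{u,0}+2$, and $\pi_{u,k-1}\le\pi_{u,k}$ with equality if $e_k$ is outer.
- **(C2)** $\pi_{a,k-1}+\pi_{b,\ell}=0=\pi_{a,k}+\pi_{b,\ell-1}$ if $(a,b)\in E_p$ has position $k$ at $a$ and position $\ell$ at $b$.
- **(C3)** $\pi_{u,d-1}+\pi_{u,d}=0$ if $u$ is unstable. In this case $\pi_{u,d}=x_{(u,u)}$.

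With the same notation for positions, a bridge has slack $\pi_{a,k}+\pi_{b,\ell}$. A stub with non-idle end $u$ has slack $\pi_{u,k}-1$. An outer loop has slack $\pi_{u,d}$.

A *solution* is a point at which all these slacks are nonnegative. Equivalently, it is a popular fractional matching with a certificate. It is *odd* (*even*) if all its coordinates are odd (even) integers.

**Claim 1.** *The odd solutions are the stable matchings with certificate 0. The matchings given by even solutions are exactly the dominant matchings.*

*Proof.* In an odd or even solution, $x$ and $\alpha$ are integral. Moreover $\alpha\ge-1$, the values of matched partners sum to zero, and unmatched vertices have value zero. So $\alpha_u\in\{0,\pm1\}$. Since $\alpha_u=\pi_{u,0}+1$, odd solutions are the matchings with certificate 0. Even solutions are the matchings with a certificate that is $\pm1$ on all non-idle vertices.

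By (F4), it remains to show that a dominant matching matches exactly the non-idle vertices. Its matched vertices are clearly non-idle. An unmatched vertex $v$ has $\alpha_v=0$ in the certificate of (F4), and its neighbors are all matched and have odd values. So every edge at $v$ has odd slack and lies outside $E_p$. ∎

From now on, write $q=\pi$ on the coordinates of $A$ and $q=-\pi$ on those of $B$. Conditions (C1) and (C2) and the bridge inequalities become constraints $q_j-q_i+c\ge0$ with $c$ even, where an equation counts as two constraints. Write such a constraint as $i\to j$, and call its left side its slack. A bridge constraint leads from its $B$-end to its $A$-end, as in $D$. A constraint of zero slack is *tight*.

Fix an odd solution $q^0$ and an even solution $q^1$, and set $\eta_i=\mathrm{sign}(q^1_i-q^0_i)\in\{\pm1\}$. Let $r$ be either of these two solutions, let $r'$ be the other, and let $\sigma=\mathrm{sign}(r'-r)$. A coordinate is *critical at $r$* if it occurs in (C3), or is the coordinate of a stub or outer loop that has slack 0 at $r$.

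**Lemma 4.** *Let $\sigma'$ be a sign vector that agrees with $\sigma$ on the critical coordinates and satisfies $\sigma'_i\le\sigma'_j$ whenever $i\to j$ is tight at $r$. Then $r+\sigma'$ is a solution. The vector $\sigma$ itself satisfies these conditions.*

*Proof.* Tight constraints $i\to j$ are preserved by assumption. The other constraints of this form have slack at least 2 at $r$, so they survive. So does a stub or outer loop of positive slack, which loses at most 1. For one of zero slack, the coordinate moves one step toward its feasible value in $r'$. The two $\pi$-coordinates in (C3) are $(-1,1)$ in every odd solution and $(0,0)$ in every even one, so they move exactly to their values in $r'$.

Finally, if $i\to j$ is tight at $r$, then feasibility of $r'$ gives $r'_i-r_i\le r'_j-r_j$. Thus $\sigma_i\le\sigma_j$. ∎

### 4.2 Pinned coordinates

**Definition 3.** *A coordinate is* pinned *if it is constant over the odd solutions and constant over the even solutions.*

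By Lemma 4, $q^0+\eta$ is an even solution. So for pinned $h$ we have $q^1_h=q^0_h+\eta_h$, and the function
$$\tau_h(q)=\eta_h(q_h-q^0_h)$$
is 0 on odd solutions and 1 on even solutions. The coordinates in (C3) are pinned, with $\tau_h=1-x_{(u,u)}$.

The next lemma is the main technical step. It bounds $\tau_h$ on both sides by sums of slacks with *integer* multiplicities. This will allow us to assemble these slacks into actual opponents.

**Lemma 5.** *Let $h$ be pinned, and let $\Phi$ be $\tau_h$ or $1-\tau_h$. There is a multiset $Z$ of outer elements such that $\Phi\ge s(Z)$ at every point.*

*Proof.* Take $r=q^0$ in the first case and $r=q^1$ in the second. Then $\Phi(q)=\sigma_h(q_h-r_h)$.

For a critical coordinate $i$, consider the function $\sigma_i(q_i-r_i)$. If $i$ occurs in (C3), this function is $x_{(u,u)}$ or $1-x_{(u,u)}$, so it is nonnegative at every point. Otherwise it equals the slack of a stub or outer loop, since that slack is zero at $r$ and positive at $r'$.

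Suppose $\sigma_h=1$. Let $R$ be the set of coordinates from which $h$ is reachable along constraints tight at $r$. Let $\sigma'$ be $-1$ on $R$ and $\sigma$ elsewhere. Then $\sigma'_i\le\sigma'_j$ on all tight constraints. The vector $r+\sigma'$ has the parity of $r'$ but differs from $r'$ at the pinned coordinate $h$, so it is not a solution. By Lemma 4, $R$ must contain a critical coordinate $i$ with $\sigma_i=1$.

Take a path from $i$ to $h$ that is tight at $r$. At every point $q$,
$$\Phi(q)=\sigma_i(q_i-r_i)+(\text{the sum of the slacks at }q\text{ of the constraints on this path}).$$
Constraints from (C1) and (C2) have nonnegative slack at every point. So we may take $Z$ to consist of the bridges on the path, together with the stub or outer loop at $i$ if $i$ does not occur in (C3).

If $\sigma_h=-1$, let $R$ be the set of coordinates reachable from $h$, and set $\sigma'=1$ on $R$. The same argument gives a tight path from $h$ to a critical coordinate $i$ with $\sigma_i=-1$, and the displayed identity holds again. ∎

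Let $T$ be the set of bridges that have slack 0 in every odd and every even solution.

**Lemma 6.** *Both coordinates of a bridge $e\in T$ are pinned. They can be named $e^+$ and $e^-$ so that $s(e)=\tau_{e^+}-\tau_{e^-}$ at every point.*

*Proof.* Write $s(e)=q_j-q_i$. Suppose that solutions $q,q'$ are both odd or both even, and $q_j<q'_j$. Let $R$ be the set of coordinates reachable from $j$ along constraints tight at $q$. Then $q'-q\ge2$ on $R$.

Adding 2 to $q$ on $R$ gives a solution. Indeed, constraints leaving $R$ have slack at least 2, every coordinate stays between its values in $q$ and $q'$, and the coordinates in (C3) lie outside $R$. Since $e\in T$, it follows that $i\in R$.

Thus $e$ lies on a cycle of constraints that are tight at $q$. The total slack of such a cycle is the same at all points, so these constraints are tight at *every* solution. Conditions (C1) and (C2) only join coordinates of one component. Hence the bridges on this cycle form a nonempty closed walk in $D$, which contains a cycle $\Gamma$. By (2) and (F2), no popular mixed matching defeats $N_\Gamma$. This contradicts (F1).

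So $j$ is pinned. Since $q_i=q_j$ on all odd and even solutions, $i$ is pinned as well, with $q^0_i=q^0_j$ and $\eta_i=\eta_j$. Therefore $s(e)=\eta_j(\tau_j-\tau_i)$. ∎

### 4.3 A characterization of firmly popular matchings

Below, a *component* is a free or anchored component, and $C(h)$ is the component containing coordinate $h$.

**Theorem 4.** *A matching $M$ is firmly popular if and only if it is represented by an integral point $q$ for which there are integer labels $\lambda_C$ satisfying:*

1. *$\tau_h(q)=\lambda_{C(h)}$ for every pinned coordinate $h$;*
2. *$\lambda_{C(e^-)}\le\lambda_{C(e^+)}$ for every $e\in T$.*

*The labels can be chosen from $\Lambda=\{-n-1,\dots,n+1\}$.*

*Proof (the ⇐ direction).* Let $N$ be competitive. At each odd or even solution, the slacks in $\mathsf{out}(N)$ are nonnegative and sum to at most 1. Their parities are:

| | bridge | stub | outer loop |
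|---|---|---|---|
| odd solution | even | even | odd |
| even solution | even | odd | even |

So all bridges of $N$ belong to $T$, and $\mathsf{out}(N)$ has at most one stub and at most one outer loop. The stub has slack 0 on odd solutions and 1 on even ones. Hence its coordinate $h$ is pinned, and its slack is $\tau_h$. Likewise, the slack of the loop is $1-\tau_{h'}$ for its pinned coordinate $h'$.

Now evaluate these slacks at $q$. A bridge between $C$ and $C'$ has slack $|\lambda_C-\lambda_{C'}|$. A stub at $C$ has slack $\lambda_C$, and a loop in $C$ has slack $1-\lambda_C$. An anchored component has label $1-x_{(u,u)}\in\{0,1\}$.

Split $\mathsf{out}(N)$ into cycles, and let $\Gamma$ be one of them. If $\Gamma$ has only bridges, then $s(\Gamma)\ge0$. If it is a single stub or loop, then its component is anchored, and again $s(\Gamma)\ge0$. Otherwise $\Gamma$ leaves the root, visits free components joined by bridges, and returns. The triangle inequality settles the three possible cases.

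- It has a stub at $C$ and a loop in $C'$. Then $s(\Gamma)\ge\lambda_C+|\lambda_C-\lambda_{C'}|+1-\lambda_{C'}\ge1$.
- It has a stub at $C$, and its other arc at the root is a bridge meeting an anchored component $C'$. Then $s(\Gamma)\ge\lambda_C+|\lambda_C-\lambda_{C'}|\ge\lambda_{C'}\ge0$.
- It has a loop in $C$ and such a bridge. Then $s(\Gamma)\ge1-\lambda_C+|\lambda_C-\lambda_{C'}|\ge1-\lambda_{C'}\ge0$.

By (2), $\Delta(M,N)\ge0$.

*(The ⇒ direction.)* A firmly popular $M$ is fairly popular, so by (F3) it is represented by an integral point $q$. By (C1), (C2) and the integrality of $M$, the coordinates within a component have equal parity. So do the values $\tau_h(q)$ within a component.

A *shift* adds one number to all the $q$-coordinates of a free component. It maps points to points and preserves $x$.

**Claim 2.** *Let $\Phi$ be a sum of slacks of bridges in $T$, at most one term $\tau_h$, and at most one term $1-\tau_{h'}$. If $\Phi$ is invariant under shifts, then $\Phi(q)\ge0$.*

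By Lemma 5, there is a multiset $Z$ with $\Phi\ge s(Z)$ at all points. Shifting a free component by $\theta$ changes $s(Z)$ by $\theta$ times the difference between its in-degree and out-degree in $Z$. Since $\Phi$ is unchanged and $\theta$ is arbitrary, $Z$ is balanced.

Split $Z$ into cycles. At every odd or even solution, each such cycle $\Gamma$ satisfies $s(\Gamma)\le s(Z)\le\Phi\le1$. By Claim 1 and (2), $N_\Gamma$ is competitive. So at $q$ we have $s(\Gamma)=\Delta(M,N_\Gamma)\ge0$. Summing over the cycles proves Claim 2.

Call a component *rigid* if it is anchored, or if it has pinned coordinates with both signs of $\eta$. Call it *sliding* if it has pinned coordinates and is not rigid. Components without pinned coordinates get label 0. We label the others in three steps.

*Step 1: labels of rigid components.* Let $h,h'$ be pinned coordinates in one component. Suppose that the component is anchored or that $\eta_h=\eta_{h'}$. Claim 2 gives $\tau_h+1-\tau_{h'}\ge0$ at $q$, and also the inequality with $h,h'$ exchanged. By parity, $\tau_h(q)=\tau_{h'}(q)$. This defines the labels of anchored components.

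In a free rigid component, there is one common value $\tau^+$ for $\eta=1$ and another, $\tau^-$, for $\eta=-1$. Shift by the integer $(\tau^--\tau^+)/2$. Both values become $\lambda_C=(\tau^++\tau^-)/2$. By (C1) and (C2), two coordinates in one component differ by at most $2n$. Since $q^0$ has entries $\pm1$, we get $|\lambda_C|\le n+1$.

*Step 2: order among rigid components.* Direct each $e\in T$ from $C(e^-)$ to $C(e^+)$. Consider a directed path from a rigid component $C$ to another rigid component $C'$, all of whose inner nodes are sliding. We show that $\lambda_C\le\lambda_{C'}$.

Let $\Psi$ be the sum of the slacks on this path. By Lemma 6, an inner node contributes the difference of two functions $\tau$ with the same sign $\eta$. This difference is invariant under shifts, and it vanishes at $q$ by Step 1. Thus $\Psi(q)=\lambda_{C'}-\lambda_C$.

If $C'$ is free, add to $\Psi$ a term $\tau_h$, where $h$ lies in $C'$ and has the sign opposite to that of the last coordinate of the path. If $C$ is free, add a term $1-\tau_{h'}$, where $h'$ lies in $C$ and has the sign opposite to that of the first coordinate. The resulting function is invariant under shifts. Claim 2 gives:

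| | $C'$ anchored | $C'$ free |
|---|---|---|
| $C$ anchored | $\lambda_{C'}-\lambda_C\ge0$ | $2\lambda_{C'}-\lambda_C\ge0$ |
| $C$ free | $\lambda_{C'}-2\lambda_C+1\ge0$ | $2\lambda_{C'}-2\lambda_C+1\ge0$ |

All labels are integers and anchored labels lie in $\{0,1\}$. So each case implies $\lambda_C\le\lambda_{C'}$.

*Step 3: labels of sliding components.* Give a sliding component the largest label of a rigid component that reaches it by a directed path with sliding inner nodes. If there is none, give it the label $-n-1$. By Step 2, condition 2 now holds on all of $T$. By Step 1, an integer shift of each sliding component establishes condition 1. ∎

### 4.4 Proof of Theorem 3

**Preprocessing.** The set $E_p$ is computable in polynomial time [10, Section 3.1]. Substitute $q=2z+1$ for odd solutions, or $q=2z$ for even ones. Condition (C3) then fixes its coordinates, and stubs and outer loops give bounds on single variables, which we round to integers. The remaining conditions are difference constraints with integer constants.

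Both systems are totally unimodular, so we can optimize linear functions over the odd solutions and over the even solutions. This yields $q^0$, $q^1$, the pinned coordinates and $T$. Maximizing $s(\mathsf{out}(N))$ over the two systems decides whether $N$ is competitive.

**One component with one label.** For a component $C$ and $\lambda\in\Lambda$, let $\mathcal P_{C,\lambda}$ be defined on the coordinates of $C$ by (C1), (C2), and $\tau_h=\lambda$ for all pinned $h$ in $C$. If $C$ has no pinned coordinate, then it is free, and we instead fix one of its coordinates to $\lambda+1$. Because of shifts, this loses no matching.

Condition (C3) follows from $\tau_h=\lambda$ at its two coordinates. The set $\mathcal P_{C,\lambda}$ is bounded, since some coordinate is fixed. Every fixed value has the parity of $\lambda+1$, so the substitution $q=2z+\lambda+1$ gives a totally unimodular system with integer data. Hence each vertex of $\mathcal P_{C,\lambda}$ is integral with coordinates of equal parity, and it represents a matching on $C$.

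**The formulation.** For each nonempty $\mathcal P_{C,\lambda}$, introduce a variable $\mu_{C,\lambda}\ge0$ and a vector $q^{C,\lambda}$. Impose
$$\sum_\lambda\mu_{C,\lambda}=1,\qquad q^{C,\lambda}\in\mu_{C,\lambda}\,\mathcal P_{C,\lambda},\qquad q|_C=\sum_\lambda q^{C,\lambda}, \tag{6}$$
$$\sum_{\lambda\ge k}\mu_{C(e^-),\lambda}\ \le\ \sum_{\lambda\ge k}\mu_{C(e^+),\lambda}\qquad\text{for all } e\in T,\ k\in\Lambda. \tag{7}$$
As in [1], the middle condition of (6) is written linearly, by multiplying the constants in the description of $\mathcal P_{C,\lambda}$ by $\mu_{C,\lambda}$. The system has size $O(mn)$, and $x$ is a linear function of $q$. By Theorem 4, every firmly popular matching lies in its projection.

Conversely, take a feasible solution of (6) and (7). Draw a single uniform $\xi\in(0,1)$, and give each component $C$ the label
$$\lambda_C=\max\Big\{k\in\Lambda:\sum_{\lambda\ge k}\mu_{C,\lambda}\ge\xi\Big\}.$$
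This label has distribution $\mu_{C,\cdot}$. By (7), the labels always satisfy condition 2 of Theorem 4.

Given the label $\lambda$, draw a vertex of $\mathcal P_{C,\lambda}$ with expectation $q^{C,\lambda}/\mu_{C,\lambda}$. By Theorem 4, the chosen vertices together represent a firmly popular matching. Its expectation is $x$.

So the projection of (6) and (7) is exactly the firmly popular matching polytope. Linear programming, with the edge variables fixed one at a time, finds an optimal vertex of it in polynomial time. ∎

## 5 Conclusions

We have determined how generous a test of mild popularity can be, on several natural scales, in marriage instances. The test behind fair popularity cannot be loosened by a single vote without making exact optimization NP-hard. Measuring opponents against stable and dominant matchings allows one vote of tolerance and gives a tighter tractable relaxation. No test that accepts all matchings of margin at most two is tractable unless P = NP, and none has a compact extended formulation.

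For the matchings of margin at most one, and for the matchings undefeated by popular matchings, Theorem 3 finds a member of $\mathcal U(\mathcal S)$ of cost at most $\mathsf{opt}$. We have not determined the complexity of exact optimization over $\mathcal U(\mathcal S)$ for these two families.
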